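# Sharp Certificates for Validation-Gated Agent Evolution via Rollout Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-evolving agents decide which updates to keep by scoring them repeatedly on one validation panel. For $T$ proposals and $n$ panel tasks, Wang et al. (2026) certify the $k$-th accepted update with a radius of order $\sigma\sqrt{k\ln T/n}$, where $\sigma^2$ bounds the variance of a paired measurement. We improve this guarantee without altering the gate. Let $v^2$ bound the variance of an update's true effect across tasks, and suppose random rollouts contribute variance at least $\tau^2$ per bank. We prove a finite-sample radius with leading order

$$\Big(\sigma+v\min\{1,v/\tau\}\sqrt k\Big)\sqrt{\ln T/n}.$$

To this order, reuse costs only a constant factor during the first $(\tau/v)^4$ acceptances. We also show that the asymptotic coefficient of $\sqrt{2k\ln T/n}$ can be lowered from $\sigma$ to $v^2/\sqrt{v^2+\tau^2}$, and we construct proposers showing that this coefficient is sharp.

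## 1 Introduction

An agent with frozen weights can improve by editing a bank of textual skills. Since edits may be harmful, the VALVE framework of Wang et al. (2026) keeps a candidate bank only if its panel score exceeds the recorded score of the current bank by a margin. Later proposals depend on earlier verdicts, so the proposer can gradually fit the panel.

Theorem 3 of Wang et al. controls this effect by counting verdict histories. With probability $1-\delta$, the population gain $g$ and measured gain $\widehat g$ of the $k$-th accepted update satisfy

$$g\ \ge\ \widehat g-\sqrt{\frac{2\sigma^2L_k}{n}}-O\Big(\frac{L_k}{n}\Big),\qquad L_k=\ln\frac{\binom Tk k(k+1)}{\delta}.\tag{1}$$

Each acceptance is charged about $\ln T$, as though all its information concerned the panel. However, a candidate can also pass because its rollouts were lucky, and this says nothing about which tasks were sampled.

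Separating the two sources of variance inside the counting argument replaces $\sigma\sqrt k$ by $\sigma+v\sqrt k$. Our main result is that the count itself shrinks, by a further factor $v^2/\tau^2$. The difficulty is that the current bank's score is carried forward. Its noise has been selected by the gate and enters later comparisons, so the rounds cannot be analyzed as independent noisy tests.

The paper makes three contributions:

- **A finite-sample certificate.** Each earlier acceptance is charged according to its own signal-to-noise ratio. The bound is two-sided and also covers rejected candidates and cumulative gains (Theorem 1).
- **The sharp coefficient.** Whenever $\tau>0$, the asymptotic radius is strictly smaller than (1) for every $k$. A lower bound matches its leading constant (Theorem 2).
- **Smaller panels.** At margin and tolerance $\gamma$, with constant rollout noise and $v^2\le\sqrt\gamma$, the sufficient panel size falls from order $\gamma^{-3}\ln T$ to the non-adaptive order $\gamma^{-2}\ln T$ (Corollary 1).

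## 2 Related Work

**Counting feedback.** The argument behind (1) goes back to the Ladder of Blum and Hardt (2015) and the description-length bounds of Dwork et al. (2015). Hamm and Zhang (2026) also give a worst-case reuse bound for self-improvement loops with accept/reject feedback, and Hu and Tang (2026) study the winner's curse in such loops. To our knowledge, counting gives the best previous guarantee for this gate against arbitrary proposers. Our lower bound adapts the shifted majority attack of Hardt (2017).

**Redesigned mechanisms.** Adding noise improves worst-case rates, as in Thresholdout (Dwork et al., 2015), the Shaky Ladder (Hardt, 2017) and the variance-sensitive methods of Feldman and Steinke (2017, 2018). Gribelyuk et al. (2026) answer $T$ adaptive queries to accuracy $\gamma$ with $\widetilde O(\sqrt T/\gamma+\gamma^{-2})$ samples, using a hierarchy of reweighted estimators. These guarantees concern other mechanisms and do not certify the VALVE gate.

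**Noise and information.** Russo and Zou (2016) bound the information in a Gaussian-noised answer by its signal-to-noise ratio. Blanc (2023) shows that subsampling noise can replace added noise. These are the closest ideas to ours, but both charge for every query. Our proof uses a weighted form of order-two Sibson information, which Esposito et al. (2021) applied to generalization. It also tracks a reweighted task distribution, in the spirit of Hardt and Rothblum (2010), although only within the analysis.

## 3 Validation-Gated Evolution with Noisy Rollouts

We describe the gate in Sec. 3.1, state the certificates in Sec. 3.2, and derive panel sizes in Sec. 3.3. Appendix A contains the proofs.

### 3.1 Problem setup

**The gate.** Tasks follow a distribution $\mathcal D$ on $\mathcal X$. We write $Qf$ for the mean of $f$ under a distribution $Q$, and identify a bank with its solve probability $q:\mathcal X\to[0,1]$.

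The run starts from $q_0$, and the proposer submits $q_t$ in round $t=1,\dots,T$. For $t\ge0$, the score $\widehat F_t$ is the success rate of $q_t$ over $r$ rollouts on each task of the panel $V=(x_1,\dots,x_n)$. Let $I_t$ be the set of accepted rounds before $t$. The *incumbent* is the bank with index $\iota(t)=\max(I_t\cup\{0\})$. Round $t$ is accepted exactly when

$$\widehat F_t\ge\widehat F_{\iota(t)}+\rho .$$

**Assumption 1 (Sampling and feedback).** The panel is i.i.d. from $\mathcal D$. Given the panel and the past, the rollouts of round $t$ are independent, and those on $x_i$ succeed with probability $q_t(x_i)$. Proposals depend arbitrarily on past verdicts and on randomness independent of the panel and its rollouts.

This is the feedback model of Wang et al., with the independent rollouts and carried scores of their implementation. We condition on the proposer's randomness throughout.

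**Two sources of variance.** For $s<t$, put $g_{st}=\mathcal D(q_t-q_s)$ and $\widehat g_{st}=\widehat F_t-\widehat F_s$, and define

$$v_{st}^2=\operatorname{Var}_{\mathcal D}(q_t-q_s),\qquad \tau_t^2=\frac{\mathcal D[q_t(1-q_t)]}{r},\qquad \sigma_{st}^2=v_{st}^2+\tau_s^2+\tau_t^2 .$$

We omit $s$ when $s=\iota(t)$, and write $u_t=q_t-q_{\iota(t)}$. Thus $\sigma_t^2$ is the paired variance bounded by $\sigma^2$ in (1). We also set

$$\Lambda=\ln(eT),\qquad \ell=\ln(eT/\delta),\qquad k_t=|I_t|+1.$$

The letter $C$ denotes an absolute constant that may change between occurrences.

### 3.2 Certified gains and the sharp radius

Fix any reference noise level $\tau>0$. Let $w_j=v_j^2/\tau^2$ if $\tau_j\ge\tau$, and $w_j=1$ otherwise. The *effective number of acceptances* before round $t$ is

$$\kappa_t=\sum_{j\in I_t}\min\{1,\,w_j+\varepsilon_t\},\qquad \varepsilon_t=\frac{\ell}{\tau}\sqrt{\frac{k_t}{n\Lambda}} .$$

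**Theorem 1 (Noise-weighted certificate).** *Under Assumption 1, for any $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For every $t\le T$ and every $s\in I_t\cup\{0\}$,*

$$|\widehat g_{st}-g_{st}|\le C\left(\sigma_{st}\sqrt{\frac{\ell}{n}}+v_{st}\sqrt{\frac{\kappa_t\Lambda}{n}}+\frac{k_t\ell}{n}\right).\tag{2}$$

The theorem assumes no variance bounds, and only banks on the realized run enter (2). Since $\kappa_t<k_t$, it recovers the order of (1) for fixed $\delta$ and $k_t\le\sqrt T$. Taking $s=0$ certifies cumulative gain from the panel alone.

For a uniform statement, let $\sigma^2\ge v^2+2\tau^2$. Call an instance *$(\sigma,v,\tau)$-admissible* if, on every verdict history, all moves have $\sigma_t\le\sigma$ and $v_t\le v$, and all banks have $\tau_t\ge\tau$. Then (2) gives

$$|\widehat g_t-g_t|\le b_{k_t},\qquad b_k:=C\left(\sigma\sqrt{\frac\ell n}+v\min\Big\{1,\frac v\tau\Big\}\sqrt{\frac{k\Lambda}{n}}+\frac{k\ell}{n}\right).\tag{3}$$

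In particular, the $k$-th accepted update has population gain at least $\rho-b_k$.

To describe the leading constant, let $t_k$ be the $k$-th accepted round, with $t_0=0$, and define

$$h=\frac{v}{\sqrt{v^2+\tau^2}},\qquad \Gamma_k=\max_{0\le c\le v}\Big\{ch\sqrt{k-1}+\sqrt{\sigma^2-\tau^2-c^2}\Big\}.$$

**Theorem 2 (Sharp asymptotic radius).**

*(a) Fix $k\ge1$, $(\sigma,v,\tau)$ and $\epsilon>0$. With the supremum over all admissible instances and margins,*

$$\lim_{T\to\infty}\limsup_{n\to\infty}\ \sup\ \mathbb P\Big(t_k\text{ exists},\ \widehat g_{t_k}-g_{t_k}>(\Gamma_k+\epsilon)\sqrt{2\ln T/n}\Big)=0 .$$

*(b) For each $\epsilon\in(0,1/3)$ there is $c_\epsilon>0$ with the following property. Let $k\ge2$, $r\ge1$ and $0<v\le c_\epsilon$, and let the margins $\rho_n\in[0,c_\epsilon/k]$ converge. Put $\tau^2=(1-\epsilon)/(4r)$ and $\sigma^2=v^2+1/(2r)$. There are admissible instances in which, with probability tending to one as $n\to\infty$ and then $T\to\infty$, a $k$-th update is accepted and*

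$$g_{t_k}=\rho_n-(1-3\epsilon)\,\Gamma_{k-1}\sqrt{2\ln T/n}.$$

In this normalization, (1) has coefficient $\sigma\sqrt k$. By Cauchy–Schwarz,

$$\Gamma_k\le\sqrt{(\sigma^2-\tau^2)(1+h^2(k-1))}<\sigma\sqrt k .$$

Moreover, $vh\sqrt{k-1}\le\Gamma_k\le vh\sqrt{k-1}+\sigma$. The two parts therefore agree on the coefficient $vh=v^2/\sqrt{v^2+\tau^2}$ of $\sqrt k$. The family in (b) realizes every positive ratio $v/\tau$, and shows that neither $n^{-1/2}$ term in (3) can be improved by more than a constant factor.

One consequence is that extra rollouts can make a reused panel less safe. In the family of (b), with $v^2\sqrt k\le1$, the worst-case coefficient has order $vk^{1/4}$ when $r\asymp1/(v^2\sqrt k)$. It rises to order $v\sqrt k$ as $r\to\infty$.

### 3.3 Drawdown and panel sizing

**Corollary 1 (Panel sizing).** *Consider an admissible instance with $0<\gamma\le\rho$, and put $K=\lfloor1/\rho\rfloor+1$. If*

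$$n\ge C\left(\frac{\sigma^2\ell}{\gamma^2}+\min\Big\{v^2,\frac{v^4}{\tau^2}\Big\}\frac{K\Lambda}{\gamma^2}+\frac{K\ell}{\gamma}\right),$$

*then with probability at least $1-\delta$ we have $|\widehat g_t-g_t|\le\gamma$ in every round. Population drawdown is then zero, and every candidate with gain at least $\rho+\gamma$ is accepted.*

For $\rho=\gamma$, constant $\tau$ and $v^2\le\sqrt\gamma$, this requires only $O(\gamma^{-2}\ell)$ tasks. The variance condition holds, for example, if every move has $\mathcal D|u_t|\le\sqrt\gamma$.

Even a deterministic agent can be made admissible by skipping evaluations. Independently for each bank and task, record a real rollout with probability $p/2$, record $1$ with probability $p/4$, and record $0$ otherwise.

**Corollary 2 (Thinned evaluation).** *Let $\gamma\in(0,1)$, $p=\sqrt\gamma$ and $n=\lceil C\gamma^{-5/2}\ell\rceil$. Run the gate on the recorded outcomes with margin $p\gamma$. With probability at least $1-\delta$, every accepted candidate has true gain at least $\gamma$, and every rejected one has true gain below $3\gamma$. Each candidate uses $O(\gamma^{-2}\ell)$ rollouts in expectation.*

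This needs no variance assumption. The Shaky Ladder bound gives order $\gamma^{-5/2}\ell\sqrt{\ln(Tn/\delta)}$ for both the panel and the evaluations per candidate. The mechanism of Gribelyuk et al. uses a smaller panel than Corollary 2 when $T$ is well below $\gamma^{-3}$.

## 4 Conclusion

An acceptance reveals information about the panel only to the extent that the update's effect varies across tasks, measured against rollout noise. This gives a smaller certificate for the existing gate and determines its leading constant.

The results have three limits. The constant in Theorem 1 is large, so we claim no numerical improvement for a 50-task panel. The sharp constant is established only in an iterated limit. Finally, as with $\sigma$ in (1), the population quantities $v$ and $\tau$ must be bounded before a panel can be sized.

## Appendix A. Proofs

Appendices A.2–A.5 prove Theorem 1, with the main step in A.4. Appendices A.6 and A.7 prove Theorem 2, and A.8 proves the corollaries.

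### A.1 Notation and cited results

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$. The function $\Phi$ is log-concave. The hazard $\lambda=\varphi/\bar\Phi$ is increasing and satisfies $\lambda(x)\le\max\{x,0\}+1$. We write $P_V$ for the panel's empirical distribution and $\operatorname{osc}f=\sup f-\inf f$.

Besides Bernstein's inequality, we use four results.

**(F1)** (Zaitsev, 1987, with Strassen, 1965.) Let $Y$ be a finite sum of independent centered variables bounded by $1$ in absolute value. For each $z>0$, it can be coupled with a centered normal $Y'$ of the same variance so that $\mathbb P(|Y-Y'|>z)\le Ce^{-z/C}$.

**(F2)** (Csiszár, 1975.) Suppose $Q'$ minimizes $\mathrm{KL}(\cdot\|\widetilde Q)$ over a convex set of distributions, with finite minimum. Every $P$ in that set satisfies $\mathrm{KL}(P\|\widetilde Q)\ge\mathrm{KL}(P\|Q')+\mathrm{KL}(Q'\|\widetilde Q)$.

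**(F3)** (Prékopa, 1973; Caffarelli, 2000.) Suppose $Z$ has a log-concave density relative to the standard Gaussian measure. For every vector $u$, we can write $\langle u,Z\rangle=\Psi(\zeta)$, with $\zeta$ standard normal and $\Psi$ nondecreasing and $\|u\|$-Lipschitz. Hence $\langle u,Z\rangle$ is sub-Gaussian about its mean, with variance proxy $\|u\|^2$.

**(F4)** (Bentkus, 2003.) Let $X_i\in\mathbb R^d$ be centered and i.i.d. with identity covariance. On convex sets, the law of $n^{-1/2}\sum_{i\le n}X_i$ differs from the standard Gaussian by at most $Cd^{1/4}\mathbb E\|X_1\|^3/\sqrt n$.

### A.2 Reduction to Gaussian rollout noise

For Theorem 1 we may assume that $\mathcal X$ is finite. Indeed, only finitely many banks can occur. Round each toward $1/2$ on a grid, and merge tasks that the rounded banks do not distinguish. As the mesh vanishes, the law of the finite record of scores and verdicts converges. For each record, both sides of (2) converge as well, so the theorem passes to the limit.

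Fix $k\le T$. A *node* is a verdict string of length less than $T$ with fewer than $k$ acceptances. There are at most $T^k$ nodes, and each determines the next candidate $q$ and move $u$.

For $f:\mathcal X\to[0,4]$, Bernstein's inequality gives

$$\big|\sqrt{P_Vf}-\sqrt{\mathcal Df}\big|\le\beta:=C\sqrt{k\ell/n}$$

except with probability $2e^{-4k\ell}$. Apply this to $(u-\mathcal Du)^2$ and $q(1-q)/r$ at every node, and to $q_0(1-q_0)/r$. The total failure probability is at most $6T^ke^{-4k\ell}\le\delta/(9T)$. Define

$$\mathcal C=\Big\{Q:\ Q[(u-\mathcal Du)^2]\le\big(\sqrt{\operatorname{Var}_{\mathcal D}u}+\beta\big)^2\text{ at every node}\Big\}.$$

This is a compact convex set of distributions containing $\mathcal D$. Put

$$G=\{V:P_V\in\mathcal C\},\qquad |f|_*=\sup_{Q\in\mathcal C}\sqrt{\operatorname{Var}_Qf}.$$

The seminorm $|\cdot|_*$ vanishes on constants, and $|u_t|_*\le v_t+\beta$ at every node.

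Next apply (F1) in each round, conditionally on $V$ and the past. This gives i.i.d. standard normals $\xi_0,\dots,\xi_T$, independent of $V$, such that

$$\Big|\sqrt n(\widehat F_t-P_Vq_t)-\xi_t\sqrt{P_V[q_t(1-q_t)]/r}\Big|\le\frac{C\ell}{\sqrt n},\qquad|\xi_t|\le3\sqrt\ell$$

for all $t$, except with probability $2(T+1)e^{-4\ell}\le\delta/(9T)$.

Let $\mathcal E$ be the event that all these estimates hold. On $\mathcal E$ we have $V\in G$ and, for $t=0$ and every round with $k_t\le k$,

$$|\sqrt n\widehat F_t-S_t|\le\Delta/2,\qquad S_t:=\sqrt nP_Vq_t+\tau_t\xi_t,\qquad\Delta:=C\ell\sqrt{k/n}.\tag{4}$$

For any fixed verdict string $\omega$, compute $q_t$, $\iota(t)$ and $S_t$ along $\omega$. Call $\omega$ *compatible* if its acceptances satisfy $S_t\ge S_{\iota(t)}+\sqrt n\rho-\Delta$ and its rejections satisfy $S_t\le S_{\iota(t)}+\sqrt n\rho+\Delta$. Let $W_\omega(V)$ be the probability of compatibility over the $\xi_t$.

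Write $\|F\|_Q=(\mathbb E_{V\sim Q^n}[\mathbf 1_GF^2])^{1/2}$. For a node $\omega$ and a set $B$ of panels, (4) and Cauchy–Schwarz give

$$\mathbb P(\mathcal E,\ \text{the run begins with }\omega,\ V\in B)\le\|W_\omega\|_{\mathcal D}\;\mathcal D^n(B)^{1/2}.\tag{5}$$

### A.3 Absorbing an exponential factor

**Lemma 1 (Tilting).** *Let $Q\in\mathcal C$, let $f$ be a function on $\mathcal X$, and let $\psi\in\mathbb R$ satisfy $2|\psi|\operatorname{osc}f\le\sqrt n$. Put $d(V)=\sqrt n(P_Vf-Qf)$. There is $Q'\in\mathcal C$ such that every $F$ satisfies*

$$\|e^{\psi d}F\|_Q\le e^{2\psi^2|f|_*^2}\,\|F\|_{Q'} .$$

*Proof.* Put $z=2\psi(f-Qf)/\sqrt n$, $M=Qe^z$ and $\widetilde Q=e^zQ/M$. Since $|z|\le1$, we have $e^z\le1+z+z^2$, and so $M^n\le e^{4\psi^2|f|_*^2}$. Also $e^{2\psi d}Q^n=M^n\widetilde Q^n$.

Let $Q'$ minimize $\mathrm{KL}(\cdot\|\widetilde Q)$ over $\mathcal C$. The minimum is finite because $Q\in\mathcal C$. For any distribution $P$,

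$$P^n(V)=\exp\big(-n\,\mathrm{Ent}(P_V)-n\,\mathrm{KL}(P_V\|P)\big),$$

where $\mathrm{Ent}$ is Shannon entropy. Thus (F2) gives $\widetilde Q^n(V)\le Q'^{\,n}(V)$ for every $V\in G$. Multiply by $F(V)^2$, sum over $G$ and take square roots. ∎

### A.4 The weighted path count

Along a verdict string, set $J_t=\Lambda$ if $\tau_t<\tau$. Otherwise set

$$J_t=\Lambda\min\left\{1,\ 4096\left(\frac{|u_t|_*^2}{\tau^2}+\frac{\Delta}{\tau\sqrt\Lambda}+\frac{\Lambda}{n\tau^2}\right)\right\}.$$

Let $J(\omega)$ be the sum of these charges over the accepted rounds of $\omega$.

**Lemma 2 (Weighted path count).** *For every $m\le T$,*

$$\sum_{\omega\in\{0,1\}^m}e^{-J(\omega)}\|W_\omega\|_{\mathcal D}\le2 .$$

*Proof.* Put $H=2\sqrt\Lambda\ge2$ and $A=520$. We represent the incumbent's hidden score as $\sqrt nP_Va$, where $a$ is a fixed function with $\operatorname{osc}a\le1$. Call such a function an *anchor*. The induction pays for the distance between the anchor and the incumbent.

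**The induction claim.** Fix a history $\pi$ with $|\pi|\le m$ and incumbent $\bar q$. For each continuation to length $m$, take the probability that its rounds are compatible when the incumbent's score is $z$. Multiply this by $e^{-J_t}$ for each acceptance in the continuation. Denote the resulting family of functions of $V$ by $\mathbf W_\pi(z)$.

The norm of a family means the sum of the norms of its members. Minkowski's inequality and Lemma 1 apply to this norm. We claim that, for every anchor $a$ and every $Q\in\mathcal C$,

$$\big\|\mathbf W_\pi(\sqrt nP_Va)\big\|_Q\le e^{A\mu_0}(1+e^{-\Lambda})^{m-|\pi|},\qquad\mu_0:=\frac{H^2|\bar q-a|_*^2}{\tau^2}.\tag{6}$$

The lemma follows by taking $\pi$ empty and $a=q_0+\tau_0\xi_0/\sqrt n$, and integrating over $\xi_0$. In that case $\mu_0=0$, and $(1+e^{-\Lambda})^T\le2$.

Claim (6) is immediate when $|\pi|=m$. Otherwise let $t=|\pi|+1$, let $q$ be the next candidate, and assume the claim for $\pi0$ and $\pi1$. Put

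$$s=\frac{|q-a|_*}{\tau},\qquad\mu=H^2s^2,\qquad\nu=\frac{H^2|q-\bar q|_*^2}{\tau^2},\qquad M=(1+e^{-\Lambda})^{m-t}.$$

The triangle inequality gives $\mu\le2\mu_0+2\nu$. Splitting by the next verdict, write the left side of (6) as $\mathrm{Rej}+e^{-J_t}\mathrm{Acc}$.

**Large charges.** Dropping the constraint of round $t$ gives $\mathrm{Rej}\le e^{A\mu_0}M$. It also gives $\mathrm{Acc}\le M$, using the anchors $q+\tau_t\xi/\sqrt n$. This proves (6) whenever $J_t+A\mu_0\ge\Lambda$.

We may therefore assume $J_t+A\mu_0<\Lambda$. Then $\tau_t\ge\tau$. With $\eta=\Delta/\tau_t$, the definition of $J_t$ yields

$$J_t\ge A\nu+4\eta H,\qquad\eta\le H/16,\qquad\sqrt n\,\tau\ge32H.\tag{7}$$

Also $A\mu/2\le A\mu_0+J_t<\Lambda$, so $s^2\le1/8$.

Put $f=(a-q)/\tau_t$, $d=\sqrt n(P_Vf-Qf)$ and $\theta=\sqrt n(Qf+\rho/\tau_t)$. Then $|f|_*\le s$ and $\operatorname{osc}f\le2/\tau$. By (7), Lemma 1 applies for all $|\psi|\le8H$. Define

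$$y_0=\max\{\theta+\eta,-H\},\qquad y_1=\min\{\theta-\eta,H\}.$$

A compatible rejection requires $\xi_t\le y_0+d$, and a compatible acceptance requires $\xi_t\ge y_1+d$.

**Rejection.** Log-concavity gives $\Phi(y_0+d)\le\Phi(y_0)e^{\psi d}$, where $\psi=\lambda(-y_0)\le H+1$. Since $\psi=\mathbb E[-\xi\mid\xi\le y_0]$, Jensen's inequality gives

$$e^{\psi^2}\le\mathbb E[e^{-\psi\xi}\mid\xi\le y_0]\le e^{\psi^2/2}/\Phi(y_0).$$

Thus $e^{2\psi^2s^2}\le\Phi(y_0)^{-4s^2}$. Lemma 1 and the induction hypothesis now give

$$\mathrm{Rej}\le Me^{A\mu_0}\Phi(y_0)^{1-4s^2}\le Me^{A\mu_0}\big(1-e^{-2\mu}\bar\Phi(y_0)\big).\tag{8}$$

The last step uses $(1-x)^c\le1-cx$ for $c\in[0,1]$, and $1-4s^2\ge e^{-8s^2}\ge e^{-2\mu}$.

**Acceptance.** We show that

$$\mathrm{Acc}\le M\,\bar\Phi(y_1)\,e^{(128+A/4)\mu}.\tag{9}$$

*Case $A\mu\le1$.* We use the overshoot above the threshold to move the anchor toward $q$. For $y\ge y_1$, let

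$$U(y)=\frac{\bar\Phi(y)}{\bar\Phi(y_1)},\qquad\alpha(y)=\frac{\varphi(y_1)U(y)^5}{\varphi(y)}=U(y)^4\frac{\lambda(y_1)}{\lambda(y)} .$$

Then $\alpha(y_1)=1$ and $0\le\alpha\le U^4$. Moreover,

$$\psi(y):=\alpha'(y)-y\alpha(y)=\frac{(\alpha\varphi)'(y)}{\varphi(y)}=-5\lambda(y_1)U(y)^4,$$

so $|\psi(y)|\le8H$.

Substitute $\xi=y+\alpha(y)d$. This map starts at $y_1+d$ and tends to infinity, and the signed change of variables does not require it to be monotone. We have $\varphi(y+\alpha d)\le\varphi(y)e^{-y\alpha d}$ and $1+\alpha'd\le e^{\alpha'd}$. Hence, for bounded measurable $F\ge0$ and every real $d$,

$$\int_{y_1+d}^\infty F(\xi)\varphi(\xi)\,\mathrm d\xi\le\int_{y_1}^\infty F\big(y+\alpha(y)d\big)\,e^{\psi(y)d}\varphi(y)\,\mathrm dy .$$

After substitution, the new score is $\sqrt nP_Va_y$, where

$$a_y=(1-\alpha(y))q+\alpha(y)a+\frac{\tau_ty}{\sqrt n}-\alpha(y)\,Q(a-q).$$

This is an anchor that does not depend on $V$, and $H^2|q-a_y|_*^2/\tau^2=\alpha(y)^2\mu\le U(y)^8\mu$. Minkowski's inequality, Lemma 1 and the induction hypothesis give

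$$\mathrm{Acc}\le Me^{128\mu}\int_{y_1}^\infty e^{A\mu U(y)^8}\varphi(y)\,\mathrm dy=Me^{128\mu}\bar\Phi(y_1)\int_0^1e^{A\mu x^8}\mathrm dx .$$

The last integral is at most $1+2A\mu/9\le e^{A\mu/4}$, which proves (9).

*Case $A\mu>1$.* Use

$$\mathbf 1\{\xi\ge y_1+d\}\le\mathbf 1\{\xi\ge y_1\}+\mathbf 1\{\xi<y_1\}\,e^{7H(\xi-y_1-d)} .$$

Since $\varphi(\xi)\le\varphi(y_1)e^{-y_1(\xi-y_1)}$ and $y_1\le H$,

$$\int_{-\infty}^{y_1}e^{7H(\xi-y_1)}\varphi(\xi)\,\mathrm d\xi\le\frac{\varphi(y_1)}{6H}\le\frac{\bar\Phi(y_1)}4 .$$

Apply Lemma 1 with $\psi=-7H$, and the induction hypothesis with the anchors $q+\tau_t\xi/\sqrt n$. This gives $\mathrm{Acc}\le M\bar\Phi(y_1)(1+e^{98\mu}/4)$. It implies (9) because $5/4\le e^{A\mu/4}$.

**Combining the branches.** We have

$$\bar\Phi(y_1)\le e^{4\eta H}\big(\bar\Phi(y_0)+\bar\Phi(H)\big).\tag{10}$$

This is immediate if $\theta-\eta>H$. Otherwise $\lambda\le2H$ on $[\theta-\eta,\theta+\eta]$, so $\bar\Phi(y_1)\le e^{4\eta H}\bar\Phi(\theta+\eta)$. Then (10) follows from $\bar\Phi(\theta+\eta)\le\bar\Phi(y_0)+\bar\Phi(H)$.

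Now $128+A/4=A/2-2$ and $A\mu/2\le A\mu_0+A\nu$. By (7), (9) and (10),

$$e^{-J_t}\mathrm{Acc}\le Me^{A\mu_0}e^{-2\mu}\big(\bar\Phi(y_0)+\bar\Phi(H)\big).$$

Adding (8) cancels the terms in $\bar\Phi(y_0)$. Since $\bar\Phi(H)\le e^{-\Lambda}$, claim (6) follows. ∎

### A.5 Proof of the noise-weighted certificate

Let $\omega$ be a node with exactly $k-1$ acceptances. Put $t=|\omega|+1$ and $L_\omega=2J(\omega)+8\ell$. Let $B_\omega$ be the set of panels on which

$$|(P_V-\mathcal D)(q_t-q_s)|>v_{st}\sqrt{2L_\omega/n}+2L_\omega/n$$

for some $s\in I_t\cup\{0\}$. These functions are fixed by $\omega$, so Bernstein's inequality gives $\mathcal D^n(B_\omega)\le2Te^{-L_\omega}$.

By (5) and Lemma 2, the probability that $\mathcal E$ holds and the run visits such a node with $V\in B_\omega$ is at most

$$\sum_\omega\|W_\omega\|_{\mathcal D}\sqrt{2T}\,e^{-J(\omega)-4\ell}\le2T\sqrt{2T}\,e^{-4\ell}\le\frac{\delta}{9T}.$$

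Both $\beta^2/\tau^2$ and $\Lambda/(n\tau^2)$ are at most $C\varepsilon_t^2$, and $\Delta/(\tau\sqrt\Lambda)\le C\varepsilon_t$. Hence $J(\omega)\le C\kappa_t\Lambda$.

On $\mathcal E$, (4) also gives $|\widehat F_j-P_Vq_j|\le3\tau_j\sqrt{\ell/n}+C\ell\sqrt k/n$ for $j=s,t$. Together these estimates prove (2) for all rounds with $k_t=k$, except with probability $\delta/(3T)$. A union bound over $k\le T$ proves Theorem 1.

To deduce (3), use $\kappa_t\le k$ when $v\ge\tau$. When $v<\tau$, use $\kappa_t\le kv^2/\tau^2+k\varepsilon_t$ and apply the AM–GM inequality to

$$\frac{v^2k\varepsilon_t\Lambda}{n}=\frac{v^2}{\tau}\sqrt{\frac{k\Lambda}{n}}\cdot\frac{k\ell}{n}.\qquad∎$$

### A.6 Proof of the asymptotic upper bound

Put $R=\sqrt{2\ln T}$. The symbols $o_P$ and $O_P$ refer to $T\to\infty$, uniformly over admissible instances.

**The Gaussian model.** Equip the span of the centered banks with the covariance inner product under $\mathcal D$. Let $Z$ be a standard Gaussian vector in this space, and write $Z(f)=\langle Z,f-\mathcal Df\rangle$. With independent standard normals $\xi_t$, replace $\sqrt n(\widehat g_t-g_t)$ by

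$$E_t=Z(u_t)+\tau_t\xi_t-\tau_{\iota(t)}\xi_{\iota(t)} .$$

Along a fixed verdict string, the original error vector is a normalized sum of i.i.d. vectors in $[-2,2]^T$, with the same covariance as $(E_t)$. This covariance is at least $\tau^2T^{-2}I$. Indeed, $(\tau_t\xi_t)_{t\ge1}$ enters through a triangular matrix whose inverse has entries in $\{0,1\}$.

The events in Theorem 2 are disjoint unions of at most $2^T$ convex events, one per string. By (F4), the replacement changes their probabilities by $O_{T,\tau}(n^{-1/2})$. We may therefore work in the Gaussian model.

Let $\mathcal F_t$ record $\xi_0$, the verdicts through round $t$, and $\xi_j$ for accepted rounds $j\le t$. Let $\Pi_t$ be the conditional density of $Z$ relative to its prior. It is proportional to a product of half-space indicators and normal distribution functions of affine forms. It is thus log-concave, and (F3) applies.

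**Accepted quantiles.** Given $\mathcal F_{t-1}$, round $t$ is accepted exactly when $\Psi(\zeta_t)+\xi_t$ reaches a known threshold. Here $\zeta_t$ and $\xi_t$ are independent standard normals, and $\Psi$ is nondecreasing and $(v/\tau)$-Lipschitz. Let $p_t$ be the conditional acceptance probability.

Fix $\eta>0$, and consider acceptance with $\zeta_t>(h+\eta)R$. The part of this event with $\xi_t>\sqrt{1-h^2}\,R$ has probability at most $T^{-1-\eta^2}$.

On the remaining part, apply the translation $(\zeta,\xi)\mapsto(\zeta-1,\xi+v/\tau)$, which preserves acceptance. Since $(v/\tau)\sqrt{1-h^2}=h$, it multiplies the Gaussian density by at least $\exp(\eta R-(1+v^2/\tau^2)/2)$. This part therefore has probability $O(e^{-\eta R})p_t$.

Sum over rounds up to the $(k-1)$-th acceptance, where the expected sum of the $p_t$ is at most $k-1$. With probability $1-o(1)$, each of these acceptances has $\zeta_t\le(h+\eta)R$.

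**The posterior density.** At the realized $Z$, an acceptance multiplies $\Pi$ by at most $1/\bar\Phi(\zeta_t)$, because every larger quantile would also have passed. A rejection multiplies it by at most $1/(1-p_t)$.

Over a stretch of rejections, the product of the $1-p_t$ is the conditional probability that the stretch lasts that long. It therefore falls below $1/R$ with probability at most $1/R$. Consequently, whenever $t_{k-1}$ exists,

$$\Pi_{t_{k-1}}(Z)\le T^{(k-1)(h+\eta)^2+o(1)}\tag{11}$$

outside an event of probability $o(1)$.

Condition on $\mathcal F_{t_{k-1}}$. Let $e$ be the unit direction of the posterior mean of $Z$, chosen arbitrarily if that mean vanishes. For $x>0$, the probability that (11) holds and $\langle e,Z\rangle>xR$ is at most $T^{-x^2}$ times the right side of (11). Also, (F3) gives $\langle e,Z\rangle\ge-O_P(1)$. Since $\eta$ is arbitrary,

$$|\langle e,Z\rangle|\le\big(h\sqrt{k-1}+o_P(1)\big)R .$$

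**The next acceptance.** Under this conditioning, the candidates offered until the next acceptance form a fixed list. Write $u_t-\mathcal Du_t=c_te+u_t^\perp$, with $u_t^\perp$ orthogonal to $e$ and $|c_t|\le v$.

The variable $Z(u_t^\perp)+\tau_t\xi_t$ is conditionally centered and sub-Gaussian, with variance proxy at most $\sigma^2-\tau^2-c_t^2$. By a union bound over the list, it is at most $(\sqrt{\sigma^2-\tau^2-c_t^2}+o_P(1))R$ simultaneously for all $t$.

Finally, given $Z$ and the earlier noise, an accepted $\xi_t$ is a standard normal conditioned to exceed a threshold. Hence $\xi_{t_{k-1}}\ge-O_P(1)$, which also holds for $k=1$. Adding the three contributions gives $E_{t_k}\le(\Gamma_k+o_P(1))R$. This proves Theorem 2(a). ∎

### A.7 Proof of the matching lower bound

Let a task $x$ be uniform on $\{-1,1\}^T$. Write $X_t$ for its $t$-th coordinate and $Z_t=Z(X_t)$. Start from $q_0=1/2$ and $f_0=0$, and put $a=v/\sqrt{1+\epsilon}$. The proposer works in $k$ stages, each ending at an acceptance, and afterwards resubmits the incumbent.

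- **Stages $j\le k-2$.** Submit $u_t=\rho_n-\gamma_jR/\sqrt n-\epsilon f_{j-1}+aX_t$, with constants $\gamma_j$ chosen below. After acceptance, the centered bank is $f_j=(1-\epsilon)f_{j-1}+aX_{t_j}$.
- **Stage $k-1$.** Submit the constant move $\rho_n+R/\sqrt n$.
- **Stage $k$.** Let $S=(k-2)^{-1/2}\sum_{j\le k-2}X_{t_j}$, with $S=0$ if $k=2$. Let $\chi$ be $S$ clipped to $\pm\sqrt{3/\epsilon}$, and let $c$ attain the maximum defining $\Gamma_{k-1}$. Submit
$$u_t=\rho_n-(1-3\epsilon)\Gamma_{k-1}R/\sqrt n+c\chi+\sqrt{v^2-c^2}\,X_t .$$

**Admissibility.** Induction gives $|f_j|\le a/\epsilon$ and $\operatorname{Var}f_j\le a^2/\epsilon$. Also $\chi$ is centered with variance at most $1$. Hence every move has variance at most $v^2$. Every bank satisfies

$$|q-\tfrac12|\le k\rho_n+v\big(1/\epsilon+\sqrt{3/\epsilon}+1\big)+O(R/\sqrt n).$$

For sufficiently small $c_\epsilon$ and large $n$, this is at most $\sqrt\epsilon/2$. All rollout variances then lie in $[\tau^2,1/(4r)]$, so the instance is admissible.

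Let $n\to\infty$. In the resulting Gaussian model, the candidates of stage $j$ share one deterministic noise level $\tau_{(j)}$. Put $\tau_{(0)}=\tau_0$.

**The first $k-2$ stages.** In stage $j$, acceptance means

$$Y_t:=aZ_t+\tau_{(j)}\xi_t\ \ge\ \gamma_jR+\epsilon Z(f_{j-1})+\tau_{(j-1)}\xi_{t_{j-1}} .$$

Suppose inductively that the last two terms sum to $(d_j+o_P(1))R$ for a constant $d_j$. This holds with $d_1=0$. Put $s_j=(a^2+\tau_{(j)}^2)^{1/2}$ and choose $\gamma_j=(1-\epsilon)s_j-d_j$.

The variables $Y_t/s_j$ are fresh standard normals, tested against a threshold $(1-\epsilon+o_P(1))R$ that is fixed when the stage begins. The stage therefore lasts $o_P(T)$ rounds, and its overshoot is $O_P(1)$. Selection does not affect the component of $(Z_t,\xi_t)$ orthogonal to $(a,\tau_{(j)})$. Thus

$$\frac{(Z_{t_j},\xi_{t_j})}{R}\longrightarrow(1-\epsilon)\frac{(a,\tau_{(j)})}{s_j}\quad\text{in probability},$$

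which continues the induction. Moreover,

$$\frac{a^2}{s_j^2}\ge\frac{1-\epsilon}{1+\epsilon}h^2\ge(1-\epsilon)^2h^2 .$$

**The last two stages.** Stage $k-1$ accepts when $E_t\ge-R$, while the incumbent's noise term is at most $(1/2+o_P(1))R$. Its first candidate therefore passes with probability $1-o(1)$. This leaves $\xi_{t_{k-1}}=O_P(1)$.

For $k>2$, symmetry gives $\chi=bS+\chi^\perp$, where $\chi^\perp$ is centered, has variance at most $1$, and is uncorrelated with every $X_t$. Since $\mathcal DS^4\le3$,

$$b=\mathcal D[S\chi]\ge1-\mathcal D\big[S^2\mathbf 1\{S^2>3/\epsilon\}\big]\ge1-\epsilon .$$

The history so far depends only on the $Z_t$ and $\xi_t$, so $Z(\chi^\perp)=O_P(1)$. Hence

$$Z(\chi)\ge\big((1-\epsilon)^3h\sqrt{k-2}-o_P(1)\big)R,$$

which is also true for $k=2$.

Over the remaining $(1-o_P(1))T$ rounds, the maximum of the independent variables $\sqrt{v^2-c^2}Z_t+\tau_{(k)}\xi_t$ is

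$$\Big(\sqrt{v^2-c^2+\tau_{(k)}^2}+o_P(1)\Big)R\ \ge\ \Big((1-\epsilon)\sqrt{\sigma^2-\tau^2-c^2}-o_P(1)\Big)R .$$

Some candidate on the final list thus has $E_t\ge((1-\epsilon)^3\Gamma_{k-1}-o_P(1))R$. Since $(1-\epsilon)^3>1-3\epsilon$, stage $k$ ends in an acceptance with probability $1-o(1)$. Every candidate in that stage has the population gain stated in Theorem 2(b). ∎

### A.8 Proofs of the sizing rules

*Proof of Corollary 1.* Recorded scores lie in $[0,1]$ and rise by at least $\rho$ at each acceptance, as in Theorem 1 of Wang et al. Hence $k_t\le K$. The stated panel size makes each term of $b_K$ at most $\gamma/3$. The remaining claims follow from the acceptance rule. ∎

*Proof of Corollary 2.* The recorded outcomes satisfy Assumption 1 with $r=1$ and solve probabilities $p(1/4+q_t/2)\in[p/4,3p/4]$. This instance is $(\sqrt{2p},\,p/2,\,\sqrt p/4)$-admissible, and its gains are $p/2$ times the original gains.

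In the original units, the margin is $2\gamma$ and the radius (3) is at most

$$C\left((1+p\sqrt k)\sqrt{\frac{\ell}{pn}}+\frac{k\ell}{pn}\right).$$

For $k\le2/\gamma$, the choice of $n$ makes this at most $\gamma$. Each of the first $\lfloor1/\gamma\rfloor+1$ acceptances would then gain at least $\gamma$, which is impossible for a score in $[0,1]$. Thus $k_t\le2/\gamma$ throughout the run, and every measured gain is accurate to within $\gamma$. Both conclusions about the verdicts follow. The expected number of real rollouts per candidate is $pn/2=O(\gamma^{-2}\ell)$. ∎
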